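# When Affine Corrections Cannot Be Beaten: The Limits of Learning to Rank from Clicks on Rare Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine corrections remove position bias and trust bias from clicks, but estimators of this form cannot remove non-affine bias. We determine how much better any other method can do, for general click models and ranking metrics. Call a query rare for a log of $N$ interactions if its probability is below about $1/(N\log N)$, and let $\tau$ be the share of traffic on rare queries. We prove that the minimax error of comparing two rankers tends to
$$\tau B_1+(1-\tau)B_\infty,$$
where $B_1$ is the bias of the best affine correction and $B_\infty$ is the error that survives unlimited data. The lower bound covers all methods, including online interventions, and a new estimator attains it. Consequently, the number of interactions needed with $S$ distinct queries is bounded, of order $S/\log S$, or infinite, according to how the target error compares with $B_1$ and $B_\infty$. We also find the cost of estimating trust bias without randomization: with $G$ relevance grades it is $\Theta(S^{1-1/(4G-5)})$ interactions.

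## 1 Introduction

Counterfactual Learning to Rank (CLTR) infers the quality of rankers from biased clicks. Inverse Propensity Scoring (IPS) handles position bias [8, 20]. Vardasbi, Oosterhuis and de Rijke [19] showed that trust bias calls for affine corrections instead. Oosterhuis [9] then proved that averages of individually transformed clicks can be unbiased only under affine click behavior, and asked whether different approaches could go further.

With unlimited data per query, one can measure all click probabilities and invert any identifiable click model. Search logs are far from this limit, since many queries occur once or never. The affine estimator is useful because it does not need any query to repeat. The open question is whether some other method has this property under non-affine behavior and, if none does, how much data is required.

We answer both parts. Our contributions are:

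1. **An impossibility theorem for all methods.** On rare queries, nothing improves on the best affine correction. This remains true with online interventions and with true relevance labels for every repeated query (Theorem 1).
2. **A matching estimator.** It adds a frequency-weighted term to the affine correction (Theorem 2). Together, the bounds give the exact limiting error (Theorem 3) and a classification of click models by sample complexity (Theorem 4).
3. **The minimax rate under unknown trust bias** with a deterministic production ranker (Theorem 5). For binary relevance, order $S^{2/3}$ interactions are necessary and sufficient.

As in [19], rankers are arbitrary, and we do not assume that their features determine relevance. The table lists the main notation.

| Symbol | Description |
|---|---|
| $N$, $S$ | numbers of interactions and of possible queries |
| $P$ | the query distribution |
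| $t_q$ | hidden profile of query $q$, e.g., its relevances $\gamma_{q,d}$ |
| $p(c\mid y,t)$ | probability of response $c$ to display $y$ |
| $D(f,f')$ | difference in quality between rankers $f$ and $f'$ |
| $B_m$ | least worst-case bias using $m$ interactions with one query |
| $T_N(P,\eta)$ | traffic on queries of probability at most $\eta/(N\log N)$ |

## 2 Background and Related Work

### 2.1 Counterfactual learning to rank

In the trust bias model [1], an item with relevance $\gamma$ at rank $k$ is clicked with probability $\alpha_k\gamma+\beta_k$. The affine estimator [19] replaces a click indicator $c$ by $(c-\beta_k)/\alpha_k$, whose mean is $\gamma$. It extends to changing logging policies [10]. The impossibility theorems in [9, 19] concern particular forms of estimator.

When the bias is unknown, Chen et al. [6] characterize identifiability under the examination hypothesis, given exact click probabilities. Mixture-based correction [18] needs no randomization, but its guarantee requires many interactions per query.

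### 2.2 Estimation over large alphabets

The scale $1/(N\log N)$ is known from the estimation of entropy and of unseen species [15, 16, 21]. Our lower bound uses the Poisson sampling and moment matching methods of that literature. Our frequency weights follow the idea of Good–Toulmin extrapolation [7, 11]. Polynomial approximation of average effects from repeated observations is also used for panel data [4].

The closest statistical results concern the average treatment effect with a covariate of $S$ categories. Zeng et al. [22] prove an error lower bound of order $S/(N\log N)+N^{-1/2}$, and Tan and Syrgkanis [14] report a matching estimator. Those results treat one functional, in the worst case over distributions and up to constant factors. Ours cover all continuous models with finitely many responses, allow adaptive displays, hold near a given query distribution, and identify the limiting constant.

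Three further ideas have earlier sources. The condition $B_1=0$ is an analogue of global observability in partial monitoring [2]. Learning a mixture of $G$ coins requires $2G-1$ tosses per coin [12]. Frequent elements can mask rare ones, as in lower bounds for closeness testing [3, 17]. Section 6 combines the last two effects.

## 3 General Click Behavior

There are finitely many queries, each with $K$ items. Query $q$ has a hidden *profile* $t_q$ in a compact metric space $\mathcal T$. A profile contains the relevances and any other query-specific quantities that affect clicks.

**Definition 1.** A *model* consists of:

- finite sets $\mathcal Y$ of allowed displays and $\mathcal C$ of responses;
- response probabilities $p(c\mid y,t)$, continuous in $t$;
- a continuous metric $v_\sigma:\mathcal T\to[0,1]$ for each ranking $\sigma$.

A response can be the entire click vector, so clicks may depend on each other and on all displayed items. Deterministic logging is the case $|\mathcal Y|=1$, with items labelled by their production rank.

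A ranker $f$ maps queries to rankings. Put $h_{\sigma\sigma'}=v_\sigma-v_{\sigma'}$ and
$$\Delta(f)=\sum_qP(q)\,v_{f(q)}(t_q),\qquad D(f,f')=\Delta(f)-\Delta(f').$$

An *instance* consists of $P$ and the profiles. A *method* knows the model and the rankers, but not the instance. In each of $N$ rounds it sees an independent query $q_i\sim P$, chooses $y_i\in\mathcal Y$, and observes a fresh response $c_i\sim p(\cdot\mid y_i,t_{q_i})$. Its choices may be random and may depend on the whole history.

**Definition 2.** For a set $\mathcal P$ of query distributions, the *minimax error* is
$$\mathcal E_N(\mathcal P)=\sup_{f,f'}\ \inf_{\text{methods}}\ \sup_{P\in\mathcal P,\,(t_q)}\mathbb E\,|\hat D-D(f,f')|.$$

Let $\mathcal A_m$ be the linear span of all products of $m$ functions of the form $t\mapsto p(c\mid y,t)$. Since $\sum_cp(c\mid y,t)=1$, these spaces contain the constants and increase with $m$. Write $t\sim t'$ if the two profiles have the same response probabilities for every display.

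**Definition 3.** Let
$$B_m=\max_{\sigma,\sigma'}\min_{g\in\mathcal A_m}\|h_{\sigma\sigma'}-g\|_\infty,\qquad 
B_\infty=\tfrac12\max_{\sigma,\sigma'}\max_{t\sim t'}\big(h_{\sigma\sigma'}(t)-h_{\sigma\sigma'}(t')\big).$$

An *affine correction* averages a function of single interactions. Its mean on a query lies in $\mathcal A_1$, so it is affine in the response probabilities. IPS and the estimator of [19] are examples. Thus $B_1\le1$ is the least worst-case bias of an affine correction. For finite $\mathcal T$ it can be computed by linear programming.

Throughout, the model is fixed, and constants may depend on it.

**Lemma 1.**

(a) For every continuous $h$ and every $m$, there are probability measures $\mu_+,\mu_-$ on $\mathcal T$ that agree on $\mathcal A_m$ and satisfy $\int h\,d(\mu_+-\mu_-)=2\operatorname{dist}(h,\mathcal A_m)$.

(b) $B_m$ decreases to $B_\infty$. If $\mathcal T$ is finite, then $B_m=B_\infty$ for large $m$.

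*Proof.* (a) If the distance is zero, take $\mu_+=\mu_-$. Otherwise the Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates $\mathcal A_m$ and integrates $h$ to the distance. It annihilates constants, so its positive and negative parts have mass $1/2$. Double them.

(b) Functions in $\mathcal A_m$ take equal values on equivalent profiles, so $B_m\ge B_\infty$. Conversely, fix $h=h_{\sigma\sigma'}$ and take weak limits of the measures in (a) along a subsequence. The limits agree on every polynomial in the response probabilities. By Stone–Weierstrass, they give the vector $p(\cdot\mid\cdot,t)$ the same law. They can therefore be coupled with $t_+\sim t_-$ almost surely, and
$$2\lim_m\operatorname{dist}(h,\mathcal A_m)=\mathbb E[h(t_+)-h(t_-)]\le2B_\infty.$$
For finite $\mathcal T$, the increasing spaces $\mathcal A_m$ stabilize. ∎

## 4 Arbitrary Methods and Rare Queries

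This section shows that $B_1$ limits every method on rare queries. We first record two standard tools.

### 4.1 Comparing two random instances

**Lemma 2.** Consider two random instances, indexed by $\omega=\pm1$, whose logs are within total variation distance $\xi$ for every method. Let $d_0$ and $g\geq0$ be fixed numbers. Suppose that, with probability at least $1-\xi$, instance $\omega$ is admissible and satisfies $\omega(D-d_0)\ge g$. Then every method has worst-case expected error at least $(1-3\xi)g$ over admissible instances.

*Proof.* Let $U$ be $\hat D-d_0$ clipped to $[-g,g]$. On the stated event the error is at least $g-\omega U\in[0,2g]$. The worst-case error is thus at least $g-\omega\mathbb E_\omega U-2g\xi$ for both signs. Average these bounds and use $|\mathbb E_+U-\mathbb E_-U|\le2g\xi$. ∎

We specify query distributions by *rates* $X_q\ge0$, normalized by their sum $\Lambda$. Draw independent counts $M_q\sim\mathrm{Poi}(X_q)$ and list each query $M_q$ times, in uniformly random order. Given its length, the list is an independent sample from $X/\Lambda$. If $\Lambda\ge3N/2$, it has at least $N$ entries except with probability $e^{-\Omega(N)}$. So it suffices to compare logs generated from the first $N$ entries.

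### 4.2 No method improves on affine corrections

Define
$$T_N(P,\eta)=P\{q:P(q)\le\eta/(N\log N)\}.$$

**Theorem 1.** Fix $0<\eta<1/150$. For every $P$ with $T=T_N(P,\eta)\ge N^{-3/4}$, there are rankers $f,f'$ that differ only on the queries counted in $T$, and two random instances $\omega=\pm1$, with the following properties as $N\to\infty$, uniformly in $P$.

(i) With probability $1-o(1)$, the query distribution is within total variation distance $150\eta$ of $P$, and
$$\omega D(f,f')\ge(1-150\eta)B_1T.$$

(ii) For every method, the two logs are within total variation distance $o(1)$. This holds even if the method is told the profile of every query that occurs at least twice.

*Proof.* Assume $B_1>0$, since otherwise we can take $f=f'$ and identical instances. Choose $h=h_{\sigma\sigma'}$ attaining $B_1$ and take $\mu_\pm$ from Lemma 1(a) with $m=1$. Write $\int h\,d\mu_\pm=\bar h\pm B_1$.

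One interaction cannot distinguish $\mu_+$ from $\mu_-$, but repeated interactions may. We will cancel their evidence by giving a small share of the traffic higher rates and the opposite profile distribution.

*Rates.* Set
$$n=2N,\qquad L=\lceil3\log N\rceil,\qquad b=L/12,\qquad a_q=nP(q).$$
Let $Q$ contain the queries with $0<a_q\le2\eta/\log N$. Outside $Q$, use the rate $X_q=a_q$ and one fixed profile.

For $q\in Q$, let $a_q=x_0<\dots<x_L=b$ be the extremal points of the degree-$L$ Chebyshev polynomial on $[a_q,b]$. Let $\ell_i=\prod_{k\ne i}x_k/(x_k-x_i)$ be the Lagrange weights for evaluation at zero. Then $\ell_i$ has sign $(-1)^i$, $\ell_0\ge1$, and
$$\sum_i\ell_i=1,\qquad\sum_i\ell_ix_i^k=0\quad(1\le k\le L).\tag{1}$$
Interpolating the Chebyshev polynomial itself gives
$$Z_q:=\sum_i|\ell_i|=\cosh\!\Big(2L\operatorname{artanh}\sqrt{a_q/b}\Big)\le\cosh\!\big(\sqrt{288\eta}+o(1)\big).$$
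Since $1/\cosh z\ge1-z^2/2$, we have $1/Z_q\ge1-145\eta$ for large $N$.

Independently for each $q\in Q$, draw a rate and a sign:
$$(X_q,s_q)=(x_i,(-1)^i)\quad\text{with probability}\quad\frac{a_q|\ell_i|}{Z_qx_i}.$$
These probabilities sum to at most one. With the remaining probability, set $(X_q,s_q)=(0,1)$. Then
$$\mathbb EX_q=a_q,\qquad\mathbb E[s_qX_q]=a_q/Z_q,\qquad\mathbb EX_q^2\le ba_q.$$
Moreover, $\Pr(X_q=a_q)\ge1/Z_q$, and a nonzero rate is at least $a_q$. Hence
$$\mathbb E|X_q-a_q|=2a_q\Pr(X_q=0)\le290\eta\,a_q.$$

*Rankers and profiles.* Choose signs $e_q$ greedily so that $|\sum_Qe_qa_q|\le\max_Qa_q\le1$. On $Q$, let $(f(q),f'(q))$ be $(\sigma,\sigma')$ if $e_q=1$ and $(\sigma',\sigma)$ otherwise. Elsewhere let the rankers agree. In instance $\omega$, draw $t_q\sim\mu_{\omega e_qs_q}$ independently for $q\in Q$.

*Proof of (i).* Consider the three sums
$$\sum_QX_q,\qquad\sum_Q|X_q-a_q|,\qquad\Lambda D=\sum_Qe_qX_qh(t_q).$$
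The first has mean $nT$, the second has mean at most $290\eta nT$, and the third has mean
$$\bar h\sum_Qe_qa_q+\omega B_1\sum_Qa_q/Z_q.$$
Each has variance at most $bnT=o((nT)^2)$. By Chebyshev's inequality, all three are within $o(nT)$ of their means with probability $1-o(1)$. On that event $\Lambda=n(1+o(1))$, the distance from $P$ is at most $145\eta+o(1)$, and $\omega D\ge(1-145\eta)B_1T-o(T)$.

*Proof of (ii).* For $q\in Q$, let $O_q$ record $M_q$, together with the sign $\omega e_qs_q$ when $M_q\ge2$.

The log and the revealed profiles can be simulated from $(O_q)$ without knowing $\omega$. For a repeated query, draw its profile from the recorded measure. For a query that occurs once, condition on all counts and signs. The history before its occurrence is then independent of its profile, and hence so is the chosen display $y$. Its response has law $\int p(\cdot\mid y,t)\,d\mu_\pm(t)$, which is the same for both signs.

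The total variation distance between the two laws of $O_q$ is
$$\sum_{j\ge2}\big|\mathbb E[s_q\mathbf 1\{M_q=j\}]\big|=\frac{a_q}{Z_q}\sum_{j\ge2}\frac1{j!}\Big|\sum_i\ell_ie^{-x_i}x_i^{j-1}\Big|.$$
Expand the exponential. By (1), only powers $x_i^k$ with $k>L$ remain. For each such $k$, the absolute coefficients sum over $j$ to at most $2^k/k!$, and $|\sum_i\ell_ix_i^k|\le Z_qb^k$. The distance is therefore at most
$$a_q\sum_{k>L}\frac{(2b)^k}{k!}\le a_q\sum_{k>L}(e/6)^k\le a_q2^{-L}.$$
The $O_q$ are independent, so their joint laws are within $n2^{-L}=o(1)$. ∎

Thus, when $B_1>0$, two rankers can differ by almost $B_1T$ while no method identifies the better one with probability above $1/2+o(1)$.

## 5 Frequency Corrections for Non-Affine Behavior

We now remove the avoidable bias on queries well above the threshold of Theorem 1. These include queries of probability much smaller than $1/N$, most of which never appear in the log.

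### 5.1 The frequency-corrected estimator

A correction of order $m$ can be computed only for queries seen at least $m$ times. We weight these queries so that, in expectation, they also account for those seen less often.

**Lemma 3.** For every $m\ge2$ and $r>0$, there are weights $w(0),w(1),\dots$ such that
$$w(j)=0\quad(j<m),\qquad|w(j)-j|\le W:=2^mr^{-2}e^{m^2r^2}.$$
For $M\sim\mathrm{Poi}(x)$, they satisfy $\mathbb Ew(M)=x\nu(x)$, where $0\le\nu\le1$ and $x(1-\nu(x))\le m/r^2$.

*Proof.* Put $u(x)=\sin^2(r\sqrt x)/(r^2x)\in[0,1]$ and $\nu=(1-u)^{m-1}$. Define $w$ by the power series
$$e^xx\nu(x)=\sum_jw(j)x^j/j!.$$
This gives the stated mean. Since $x\nu(x)=O(x^m)$ at zero, the first $m$ weights vanish. Also
$$F(x):=x(1-\nu(x))=xu(x)\sum_{i=0}^{m-2}(1-u(x))^i\le m/r^2.$$

The numbers $j-w(j)$ are the coefficients of $x^j/j!$ in $e^xF(x)$. To bound them, set $z=\sqrt x$. As a function of $z$, $u$ is the Fourier transform of a symmetric probability measure on $[-2r,2r]$. Likewise $xu=(1-\cos2rz)/(2r^2)$ is the transform of a symmetric signed measure of norm $r^{-2}$ on that interval. Products correspond to convolutions, so
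$$F(z^2)=\int\cos(sz)\,d\mu(s),\qquad\|\mu\|\le2^mr^{-2},\qquad\operatorname{supp}\mu\subseteq[-2mr,2mr].$$
For a standard normal variable $Z$,
$$e^{z^2}\cos(sz)=e^{s^2/4}\,\mathbb E\big[e^{\sqrt2zZ}\cos(sZ/\sqrt2)\big].$$
Comparing with $\mathbb Ee^{\sqrt2zZ}=e^{z^2}$, the coefficient of $z^{2j}$ is at most $e^{s^2/4}/j!$ in absolute value. Integrating against $\mu$ gives $|j-w(j)|\le W$. ∎

Fix $m\ge2$ and draw displays independently and uniformly from $\mathcal Y$. Any fixed distribution with full support would also do. The statistic $|\mathcal Y|\mathbf 1\{(y_i,c_i)=(y,c)\}$ is unbiased for $p(c\mid y,t)$. By taking products, every element of $\mathcal A_m$ has a bounded unbiased estimator based on $m$ interactions with one query.

For each pair of rankings, choose best approximations $g^1\in\mathcal A_1$ and $g^m\in\mathcal A_m$ to $h_{\sigma\sigma'}$. Let $\phi$ estimate $g^1$ from one interaction, and let $\psi$ estimate $g^m-g^1$ from $m$ interactions. Make all these choices antisymmetric in $(\sigma,\sigma')$. A subscript $q$ refers to the pair $(f(q),f'(q))$.

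Set $n=N/2$ and $r^2=(\log N)/(8m^2)$. Draw $N'\sim\mathrm{Poi}(n)$ and use the first $N'$ interactions, so that the query counts $M_q\sim\mathrm{Poi}(nP(q))$ are independent. Let $\bar\psi_q$ be the average of $\psi_q$ over $\lfloor M_q/m\rfloor$ disjoint blocks of interactions with $q$. The estimator is
$$\hat D(f,f')=\frac1n\sum_{i\le N'}\phi_{q_i}(y_i,c_i)+\frac1n\sum_{q:M_q\ge m}w(M_q)\,\bar\psi_q.\tag{2}$$
We clip it to $[-1,1]$ and return zero if $N'>N$. The first term is the best affine correction. Neither term uses $P$ or $S$.

**Theorem 2.** Let $\mathcal F$ be a set of rankers with $H=\log(2|\mathcal F|^2)\le\sqrt N$. For every instance with $S$ queries,
$$\mathbb E\max_{f,f'\in\mathcal F}|\hat D-D|\le B_m+(B_1-B_m)\sum_q\min\Big\{P(q),\frac{16m^3}{N\log N}\Big\}+R_N,$$
where
$$R_N=C_m\sqrt H\Big(N^{-1/2}+N^{-7/8}\sqrt{\min(S,N)}\Big)=O(N^{-1/8}).$$
Moreover, one can select $\hat f\in\mathcal F$ whose expected regret $\max_{f\in\mathcal F}\Delta(f)-\mathbb E\Delta(\hat f)$ obeys the same bound.

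*Proof.* Clipping cannot increase the error, and $\Pr(N'>N)=e^{-\Omega(N)}$. We may therefore analyze (2) on an unlimited log. With $\nu_q=\nu(nP(q))$, its mean is
$$\sum_qP(q)\big[(1-\nu_q)g_q^1(t_q)+\nu_qg_q^m(t_q)\big].$$
Its bias is at most $B_m+(B_1-B_m)\sum_qP(q)(1-\nu_q)$. Lemma 3 bounds each summand by $\min\{P(q),m/(r^2n)\}$, which gives the first two terms.

For the fluctuation, put $\rho_q=g_q^m(t_q)-g_q^1(t_q)$ and write
$$n\hat D=\sum_{i\le N'}(\phi_{q_i}+\rho_{q_i})+\sum_q(w(M_q)-M_q)\rho_q+\sum_{q:M_q\ge m}w(M_q)(\bar\psi_q-\rho_q).$$

- The first sum is compound Poisson, with bounded jumps and variance $O(N)$.
- The second has independent terms of size $O(W)$ that vanish when $M_q=0$. Its variance is $O(W^2\min(S,N))$.
- Given the counts, the third is centered. By Hoeffding's lemma it is sub-Gaussian, with variance parameter of order
$$\sum_{q:M_q\ge m}\frac{w(M_q)^2}{\lfloor M_q/m\rfloor}\le4mN'+2W^2\min(S,N').$$

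Apply the Bernstein maximal inequality to the first two sums and the sub-Gaussian one to the third [5, Chapter 2]. The expected largest deviation of $n\hat D$ from its mean, over all pairs of rankers, is
$$O\big(\sqrt{NH}+W\sqrt{H\min(S,N)}+WH\big).$$
Since $W=O(N^{1/8})$ and $H\le\sqrt N$, division by $n$ gives $R_N$.

Finally, the matrix $\hat D$ is antisymmetric. By the minimax theorem, some distribution over $\hat f\in\mathcal F$ satisfies $\mathbb E_{\hat f}\hat D(f,\hat f)\le0$ for all $f$. Its regret is at most $\max|\hat D-D|$. ∎

### 5.2 Optimality

**Theorem 3.** Let $P_N$ be query distributions with $T_N(P_N,\eta)\to\tau$ for every fixed $\eta>0$. For $\varepsilon>0$, let $\mathcal P_N$ contain the distributions on the same queries within total variation distance $\varepsilon$ of $P_N$. With
$$V=\tau B_1+(1-\tau)B_\infty,$$
we have
$$V\le\liminf_N\mathcal E_N(\mathcal P_N)\le\limsup_N\mathcal E_N(\mathcal P_N)\le V+\varepsilon.$$

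*Proof.* At most $(N\log N)/\eta$ queries have $P_N(q)>\eta/(N\log N)$. So, for $P\in\mathcal P_N$, the sum in Theorem 2 is at most
$$\varepsilon+T_N(P_N,\eta)+16m^3/\eta.$$
Let $N$, then $\eta$, then $m$ tend to infinity. Lemma 1(b) gives the upper bound.

For the lower bound, choose a pair of rankings and profiles $t^+\sim t^-$ that attain $B_\infty$. Take the construction of Theorem 1 with $150\eta<\min(1,\varepsilon)$. Outside $Q$, let the rankers use this new pair, and give every query the profile $t^\omega$. Responses to these queries have the same law for both signs, so the logs remain within $o(1)$ of each other. Lemma 2 applies with
$$g=(1-150\eta)B_1T+B_\infty(1-T)-o(1).$$
If $T<N^{-3/4}$, use $t^\omega$ on all queries instead, which gives the same bound. Let $N\to\infty$ and then $\eta\to0$. ∎

For example, let $P(q)\propto1/q$ on $S$ queries and let $N=\lceil S^a\rceil$ with $0<a<1$. Harmonic sums give $\tau=1-a$. When $B_\infty=0$, the best method therefore removes only a fraction $a$ of the affine correction's worst-case bias.

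Next, let $\mathcal P^S$ contain all distributions on $S$ queries. Let $N^*(\varepsilon,S)$ be the least $N$ with $\mathcal E_N(\mathcal P^S)\le\varepsilon$.

**Theorem 4.** For every model and fixed $\varepsilon>0$, as $S\to\infty$,
$$N^*(\varepsilon,S)=\begin{cases}O(1)&\text{if }\varepsilon>B_1,\\ \Theta(S/\log S)&\text{if }B_\infty<\varepsilon<B_1,\\ \infty&\text{if }\varepsilon<B_\infty.\end{cases}$$
If $B_\infty=0<B_1$, selecting one of two rankers with expected regret at most $\varepsilon<B_1/2$ also takes $\Theta(S/\log S)$ interactions. If in addition $\mathcal T$ is finite, then for all $N,S\ge2$,
$$\mathcal E_N(\mathcal P^S)\asymp\min\Big\{1,\ \frac S{N\log N}+\frac1{\sqrt N}\Big\}.$$

*Proof.* The bound in Theorem 2 is at most $B_1+R_N$, which proves the first case. It is also at most $B_m+16m^3S/(N\log N)+R_N$. Choosing $m$ with $B_m<\varepsilon$ proves both $O(S/\log S)$ claims.

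For the matching lower bounds, take $P$ uniform, $\eta$ small, and $N$ maximal with $N\log N\le\eta S$. Then $T=1$ in Theorem 1. By Lemma 2 the error is at least $(1-150\eta-o(1))B_1$. Averaged over $\omega$, any selection is wrong with probability at least $1/2-o(1)$, which gives half that bound for regret. Fewer interactions cannot do better.

For the third case, give all queries the profile $t^+$ or all the profile $t^-$.

Now let $\mathcal T$ be finite and choose $m$ with $B_m=0$. The upper rate follows from Theorem 2 and
$$N^{-7/8}\sqrt S\le S/(N\log N)+N^{-3/4}\log N.$$
For a lower bound of order $N^{-1/2}$, let the rankers differ in value on just one query, whose probability is $1/2\pm cN^{-1/2}$, and apply Lemma 2. For the other term, give $S-1$ queries probability $\min\{1/S,\eta/(N\log N)\}$ each. Then $T\ge\frac12\min\{1,\eta S/(N\log N)\}$. Theorem 1 gives a lower bound of order $T$, unless $N$ is bounded or $T<N^{-3/4}$. In those cases the $N^{-1/2}$ bound suffices. ∎

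In particular, arbitrarily small error is possible with a log size independent of $S$ if and only if an unbiased affine correction exists.

### 5.3 Relation with existing click models

In these examples the profile is the relevance vector $\gamma$, $K\ge2$, and displays are full rankings. The first three use a linear metric
$$v_\sigma=\sum_k\lambda_k\gamma_{\sigma(k)},\qquad\lambda_1>\lambda_2\ge\dots\ge\lambda_K\ge0,\qquad\sum_k\lambda_k\le1.\tag{3}$$
For this metric, $B_1=0$ exactly when all differences $\gamma_d-\gamma_{d'}$ lie in $\mathcal A_1$.

**Trust bias.** If all $\alpha_k>0$, the affine estimator shows that $B_1=0$. We may then take $\psi=0$, and (2) reduces to that estimator.

**Choice and logistic models.** Let $\gamma\in[0,1]^K$. In the first model, the user clicks at most once, at rank $k$ with probability $\theta_k\gamma_{y(k)}/(1+\sum_j\theta_j\gamma_{y(j)})$, where all $\theta_k>0$. In the second, clicks are independent with log-odds $\theta_k+\gamma_{y(k)}$. In both, the response probabilities of one display determine $\gamma$, so $B_\infty=0$. Every element of $\mathcal A_1$ extends to a bounded analytic function on $(0,\infty)^K$, so none equals $\gamma_1-\gamma_2$ on the cube. Hence $B_1>0$, whatever displays are allowed.

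**The cascade model.** Let $\gamma\in[0,1/2]^K$. With one display, the only click is at rank $k$ with probability $\gamma_k\prod_{j<k}(1-\gamma_j)$. These probabilities determine $\gamma$. Every polynomial in $\mathcal A_1$ becomes constant on substituting $\gamma_1=1$, whereas $\gamma_1-\gamma_2$ does not. So $B_\infty=0<B_1$. If every item can be shown first, then $B_1=0$. Randomization thus reduces the required log size from $\Theta(S/\log S)$ to $O(1)$.

**Normalized DCG.** Take independent clicks with known trust bias and all $\alpha_k>0$. Products of affine-corrected clicks on distinct items are unbiased for products of their relevances. So $\mathcal A_1$ consists exactly of the multilinear functions, and $B_\infty=0$. With binary relevance every function is multilinear, and $B_1=0$.

Now allow the grades $\{0,\frac12,1\}$, with nDCG equal to zero when nothing is relevant. If all other items have grade zero, moving item 1 from last to first gains $0,\ a,\ a$ at its three grades, where $a=1-\lambda_K/\lambda_1$. The second difference is $-a$, so $B_1\ge a/4$. A third grade therefore raises the cost of accurate nDCG comparisons from $O(1)$ to $\Theta(S/\log S)$, even with known propensities and full randomization.

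## 6 Parameter Estimation

We now let the trust bias parameters be unknown and shared across queries. As in the experiments of [19], the production ranker is deterministic, so no item changes rank.

Relevances take known values $0\le g_1<\dots<g_G\le1$, with $G\ge2$. Clicks are independent with probabilities $\alpha_k\gamma_{q,k}+\beta_k$, and the metric is (3). An instance now includes the bias parameters. It is *admissible* if:

- each $(\alpha_k,\beta_k)$ lies in $\Theta=\{\alpha\ge\kappa,\ \beta\ge0,\ \alpha+\beta\le1\}$;
- at each rank, each grade carries at least a share $\kappa$ of the traffic.

Some condition of the second kind is needed. If all items at a rank have the same grade, their clicks need not reveal which grade it is.

**Theorem 5.** Fix $\kappa>0$ sufficiently small in terms of the grades. For all $S\ge G$ and $N\ge1$, the minimax error over admissible instances is of order $\min(1,\delta)$, where
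$$\delta=\frac1{\sqrt N}\max\Big\{1,\frac SN\Big\}^{2G-3}.$$
Hence a sufficiently small fixed error takes $\Theta(S^{1-1/(4G-5)})$ interactions.

*Proof.* Write $j=2G-2$. Constants may depend on $\kappa$, the grades and the metric.

**Upper bound.** Assume $\delta\le1$. Use $\mathrm{Poi}(N/2)$ interactions as in Section 5.1, with rates $x_q=NP(q)/2$. Fix a rank, drop its index, and put $z_\ell=\alpha g_\ell+\beta$.

*Blocks.* For $i\in\{j,j+1\}$, divide the interactions with each query into $\lfloor M_q/i\rfloor$ disjoint blocks of size $i$. Let $A_{\ell,i}$ count the blocks whose item has grade $g_\ell$. The total $A_i=\sum_\ell A_{\ell,i}$ is observed.

For $M\sim\mathrm{Poi}(x)$,
$$\mathbb E\lfloor M/i\rfloor\asymp x\min(1,x)^{i-1},\qquad\operatorname{Var}\lfloor M/i\rfloor\le C\,\mathbb E\lfloor M/i\rfloor.$$
Indeed, for $x\le1$ the first two moments are of order $x^i$. For $x>1$ the mean is of order $x$ and the variance is at most $2x+2$.

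Queries of a given grade with $P(q)\ge\kappa/(2S)$ carry traffic at least $\kappa/2$. This gives the first bound below, and Cauchy–Schwarz gives the second:
$$\mathbb EA_{\ell,j}\ge c\sqrt N/\delta,\qquad(\mathbb EA_j)^2\le CN\,\mathbb EA_{j+1}.$$
In particular, $\mathbb EA_{j+1}\ge c/\delta^2$. By Chebyshev's inequality, $A_{j+1}$ and all $A_{\ell,j}$ are within a factor two of their means, except with probability $O(\delta)$. We may therefore assume
$$A_{\ell,j}\ge c\sqrt N/\delta,\qquad A_j\le N,\qquad A_j^2\le CNA_{j+1}.\tag{4}$$

*Fitting.* For $0\le s\le i$, let $Y_{i,s}$ count the blocks of size $i$ whose first $s$ interactions all have a click at this rank. Choose $(\hat\alpha,\hat\beta)\in\Theta$ and weights $\hat A_{\ell,i}\in[0,A_i]$ to minimize
$$\max_{i,s}\frac{\big|Y_{i,s}-\sum_\ell\hat A_{\ell,i}\hat z_\ell^{\,s}\big|}{\sqrt{A_i}},\qquad\hat z_\ell=\hat\alpha g_\ell+\hat\beta.$$
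If some $A_i=0$, return any point of $\Theta$.

Let $R$ be the objective at the true parameters and block counts. Given the query counts, each of its $4G-1$ normalized residuals is centered with variance at most one. So the conditional mean of $R$ is at most $4G$.

The fitted objective is at most $R$. Thus every monic polynomial $\Pi$ of degree $i$ that has all its roots in $[0,1]$ and vanishes at every $\hat z_\ell$ satisfies
$$\Big|\sum_\ell A_{\ell,i}\Pi(z_\ell)\Big|\le CR\sqrt{A_i}.\tag{5}$$

*Locating the click rates.* Let $U(z)=\prod_\ell(z-\hat z_\ell)$, and let the index $*$ maximize $A_{\ell,j+1}$. The $z_\ell$ are separated by a constant. Apply (5) with $i=j+1$ to $U(z)\prod_{\ell\ne*}(z-z_\ell)$. Using (4),
$$|U(z_*)|\le\frac{CR}{\sqrt{A_{j+1}}}\le\frac{CR\sqrt N}{A_j}.$$
For $\ell\ne*$, apply (5) with $i=j$ to $U(z)\prod_{\ell'\ne\ell,*}(z-z_{\ell'})$. This gives
$$A_{\ell,j}|U(z_\ell)|\le C\big(R\sqrt{A_j}+A_j|U(z_*)|\big)\le CR\sqrt N.$$
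By (4), $|U(z_\ell)|\le CR\delta$ for every $\ell$.

The roots of $U$ are also separated by a constant, so each $z_\ell$ is within $CR\delta$ of a root. If $R\delta$ is below a small constant, this matching is strictly increasing and so pairs $z_\ell$ with $\hat z_\ell$. Otherwise $|z_\ell-\hat z_\ell|\le CR\delta$ holds trivially. It follows that
$$\mathbb E\big(|\hat\alpha-\alpha|+|\hat\beta-\beta|\big)=O(\delta).$$

The affine estimator is Lipschitz in its parameters on $\Theta$, uniformly over logs and rankers. With the true parameters its expected error is $O(N^{-1/2})$. With the fitted parameters at every rank, it is therefore $O(\delta)$.

**Lower bound.** First take $G$ equally likely queries that show each grade once at each rank, with different grades at ranks 1 and 2. Let the rankers differ by swapping these two items on one query. Perturbing that query's probability by $cN^{-1/2}$ gives a lower bound of order $N^{-1/2}$. This settles the cases where $N$ or $S/N$ is bounded. From now on both exceed a sufficiently large constant.

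*Two sets of parameters.* Let $\epsilon=c_0\min(1,\delta)$ for a small constant $c_0$. At rank 1 take
$$\alpha^+=\tfrac14,\qquad\alpha^-=\tfrac14(1-\epsilon),\qquad\beta^\pm=\tfrac14-\alpha^\pm g_1.$$
For small $c_0$, the click rates form $j+1$ interlacing nodes:
$$\tfrac14=z_1^\pm<z_2^-<z_2^+<\dots<z_G^-<z_G^+.$$
The divided difference on these nodes has coefficient $1/\prod_{z'\ne z}(z-z')$ at $z$. For $\ell\ge2$, this is positive at $z_\ell^+$, negative at $z_\ell^-$, and of magnitude $\Theta(1/\epsilon)$.

For $\ell\ge2$, let $\pi_\ell^\pm$ be $c_1\epsilon$ times these magnitudes, with $c_1$ small enough that each sum is at most $1/2$. Put the remaining mass on $\pi_1^\pm$. All these probabilities are bounded below by a constant that depends only on the grades. For every polynomial $\Pi$ there is a $\zeta\in[0,1]$ with
$$\sum_\ell\pi_\ell^+\Pi(z_\ell^+)-\sum_\ell\pi_\ell^-\Pi(z_\ell^-)=c_1\epsilon\,\Pi^{(j)}(\zeta)/j!.\tag{6}$$
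Indeed, the left side is $c_1\epsilon$ times the divided difference. The coefficients at the common node agree because both expressions vanish on constants.

Taking $\Pi(z)=z$ gives
$$\sum_\ell\pi_\ell^+(g_\ell-g_1)=(1-\epsilon)\sum_\ell\pi_\ell^-(g_\ell-g_1).$$
So the mean grades under $\pi^+$ and $\pi^-$ differ by $\Theta(\epsilon)$.

*Two random instances.* Put $x=2N/S\le1/2$. Independently for each query:

- with probability $x$, give it rate $1$ and grade $g_1$ at rank 1;
- otherwise, give it rate $x$ and draw its grade at rank 1 from $\pi^\omega$.

At the other ranks, use independent uniform grades and the same admissible parameters in both instances. Let $f$ be the production ranker, and let $f'$ swap its top two items.

The total rate has mean $2N(2-x)\ge3N$, of which queries of the second kind contribute at least one third. The rate-weighted sum of any bounded function of the grades has variance $O(N)$. Thus, with probability at least $0.99$, we have $\Lambda\ge3N/2$, the instance is admissible for small $\kappa$, and $D$ is within $O(N^{-1/2})$ of a fixed value $d_\omega$. Here $|d_+-d_-|=\Theta(\epsilon)$. This dominates the fluctuation because $\epsilon\sqrt N=c_0\min\{\sqrt N,(S/N)^{j-1}\}$ is large.

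*Indistinguishability.* Only the counts and the clicks at rank 1 carry information about $\omega$. For a click sequence $c\in\{0,1\}^M$ with $|c|$ clicks, put $\Pi_c(z)=z^{|c|}(1-z)^{M-|c|}$. A query produces $(M,c)$ with probability
$$\frac1{M!}\Big[xe^{-1}\Pi_c(\tfrac14)+(1-x)e^{-x}x^M\sum_\ell\pi_\ell^\omega\Pi_c(z_\ell^\omega)\Big]\ \ge\ \frac{x\,4^{-M}}{e\,M!}.$$
By (6), the two probabilities agree for $M<j$. For $M\ge j$ they differ by at most $C\epsilon M^jx^M/M!$. Their $\chi^2$-divergence is therefore at most
$$C\epsilon^2\sum_{M\ge j}\frac{8^MM^{2j}x^{2M-1}}{M!}\le C\epsilon^2x^{2j-1}.$$
The Kullback–Leibler divergence over all queries is at most
$$CS\epsilon^2x^{2j-1}\le C\epsilon^2/\delta^2\le Cc_0^2.$$
For small $c_0$, Pinsker's inequality and Lemma 2 give an error of order $\epsilon$. ∎

The exponent is $2/3$ for two grades, $6/7$ for three and $14/15$ for five. Waiting for some queries to occur $2G-1$ times would suggest the exponent $1-1/(2G-1)$. That is correct only for $G=2$, because frequent queries of one grade can mask the evidence about the others.

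## 7 Conclusion

On queries well below probability $1/(N\log N)$, the best affine correction is minimax optimal among all methods, whatever the click model and metric. On queries well above it, frequency corrections remove all the bias that unlimited data could remove. Identifiable models therefore fall into two classes: those with an unbiased affine correction, and those that need order $S/\log S$ interactions for small error. Estimating trust bias without randomization has an intermediate cost, set by the number of relevance grades.

These are worst-case results for a fixed model. The constants can grow quickly with the list length and with $m$, and we have not evaluated the estimators empirically. Assumptions that link features to relevance can avoid the lower bounds. Determining how much is gained when such assumptions hold only approximately is a natural next step.
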